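# On the approximability of discrete quadratic optimization problems with matrix variables

Claude

*Autonomous unpublished manuscript*

**Abstract** We study quadratic optimization over a finite alphabet when the variables are projective measurements of arbitrary finite dimension and products are evaluated by the normalized trace. For noncommutative MAX-3-CUT with nonnegative weights, we show that the standard semidefinite programming (SDP) relaxation approximates the optimal value within $7/8$. This improves the ratio $0.864$ of Culf, Mousavi and Spirig, and gives a negative answer to their question of whether every better ratio is uncomputable. For real positive semidefinite objective matrices, we determine the exact limit of approximation for every finite alphabet. If the alphabet has diameter $\Delta$ and its smallest enclosing ball is the unit ball, then the SDP relaxation achieves $\Delta^2/4$, and no algorithm, whatever its running time, achieves a larger constant. In particular, the limit is $3/4$ for noncommutative MAX-3-CUT with a positive semidefinite Laplacian. The proof uses $\mathrm{MIP}^*=\mathrm{RE}$ and no unproved conjecture. Finally, we treat complex positive semidefinite objectives over the $k$th roots of unity, $k\ge3$, with non-projective measurements allowed. There the SDP relaxation is again optimal, and its ratio strictly exceeds the scalar ratio of So, Zhang and Ye.

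**Keywords** Semidefinite programming · Noncommutative MAX-3-CUT · Grothendieck's inequality · Undecidability

**Mathematics Subject Classification** 90C20 · 90C22 · 68Q17 · 81P45

## 1 Introduction

Many partitioning problems can be written as the maximization of a Hermitian form $z^HQz$ over vectors whose entries are $k$th roots of unity. Goemans and Williamson [7] used this formulation to approximate MAX-3-CUT with nonnegative weights within $0.836$. So, Zhang and Ye [18] allowed any positive semidefinite $Q$ and obtained the ratio
$$\alpha_k=\frac{(k\sin(\pi/k))^2}{4\pi}.$$
This gives $0.537$ for MAX-3-CUT with weights of both signs and a positive semidefinite Laplacian. They asked whether their guarantees could be improved. For $k=3$, Khot and Naor [13] showed that doing so is Unique-Games hard.

The relaxations in these papers never use the fact that the variables commute. They are therefore also relaxations of the problem
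$$\begin{array}{ll}\text{maximize}&\sum_{i,j}Q_{ij}\,\tau(U_i^HU_j)\\ \text{subject to}&U_j\in\mathbb C^{d\times d}\text{ unitary},\quad U_j^k=I,\qquad j=1,\dots,n,\end{array}\tag{1}$$
where $\tau=\frac1d\operatorname{tr}$ and the order $d$ is unrestricted. Such problems describe two-player games in which the players share a maximally entangled state. How much of the SDP value can matrices recover, and can any other method estimate their optimum better?

For $k=2$ and real $Q$, the real SDP relaxation is exact, by a theorem of Tsirelson [19]. For $k=3$, the optimal value is uncomputable; see [5, Theorem 1.1]. Culf, Mousavi and Spirig [5] gave a $0.864$-approximation for noncommutative MAX-3-CUT with nonnegative weights. They asked whether every better ratio is uncomputable [5, Question 1.3], whether $0.864$ is the integrality gap, and whether higher levels of the SDP hierarchy help [5, Sect. 1.5]. Approximation is known to be undecidable for label cover [10,16], smooth label cover [4] and some binary games [3]. Assuming a quantum Unique Games Conjecture, a sharp threshold is known for a version of MAX-CUT in which adjacent variables must commute [16].

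Our first result is a $7/8$-approximation for noncommutative MAX-3-CUT with nonnegative weights. It answers the first two questions in the negative. We do not know whether $7/8$ is optimal.

Our second result settles the case of real positive semidefinite $Q$, for every finite alphabet in Euclidean space. Suppose that the smallest ball containing the alphabet is the unit ball, and let $\Delta$ be the diameter of the alphabet. Then the SDP relaxation achieves the ratio $\Delta^2/4$, while an algorithm with a larger ratio would solve the halting problem. The threshold is $k/(2k-2)$ for MAX-$k$-CUT with a positive semidefinite Laplacian. It is $\cos^2(\pi/2k)$ for Problem (1) with $k$ odd and $Q$ real and positive semidefinite. Thus the ratio $0.537$ of [18] becomes exactly $3/4$, and for these problems no level of any computable hierarchy improves the worst-case ratio. The scalar problem over a general alphabet is known as kernel clustering, and its threshold is given by a Gaussian partition problem [14].

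For complex positive semidefinite $Q$ and $k\ge3$, we prove a result for the variant of (1) that allows non-projective measurements. The SDP relaxation is optimal among all algorithms, and its ratio is strictly larger than $\alpha_k$. We do not evaluate this ratio.

Like the algorithm of [5], our rounding starts from Tsirelson's anticommuting matrices. That algorithm multiplies one such matrix by a Haar unitary and rounds the eigenvalues. We instead use several commuting copies, which simulate correlated random bits without loss, and apply a matrix-valued function to the bits.

The hardness proof follows the plan of Guruswami et al. [8] and Briët, Regev and Saket [2], who encode smooth label cover in a linear subspace. The smoothing device goes back to Khot [11] and was carried over to entangled games in [4]. The distribution that we place on the alphabet comes from [14]. The main analytic step is a dimension-free invariance principle, in the spirit of [15], for the optimal value of a semidefinite program.

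Sect. 2 describes the problems and a generic algorithm, and Sect. 3 applies it to MAX-3-CUT. Sects. 4 and 5 treat real and complex positive semidefinite objectives. Sect. 6 lists what remains open.

## 2 Discrete quadratic optimization with matrix variables

We write $\|A\|$ for the operator norm and $\|A\|_2=\tau(A^HA)^{1/2}$. A *measurement* is a tuple of positive semidefinite matrices with sum $I$. It is *projective* if its members are orthogonal projections. In a *partial measurement*, the sum is only required to be $\preceq I$. We often use that $\tau(AB)\ge0$ for $A,B\succeq0$.

Fix an alphabet $b_1,\dots,b_k\in\mathbb R^r$. For a real symmetric $Q$, consider
$$\begin{array}{ll}\text{maximize}&\sum_{i,j}Q_{ij}\sum_{a,c}(b_a\cdot b_c)\,\tau(P_{ia}P_{jc})\\ \text{subject to}&(P_{j1},\dots,P_{jk})\text{ is a projective measurement},\qquad j=1,\dots,n.\end{array}\tag{2}$$
Let $\operatorname{val}(Q)$ be the supremum over all orders $d$. If the alphabet consists of the powers of $\omega=e^{2\pi\mathrm i/k}$ in $\mathbb C=\mathbb R^2$, then the substitution $U_j=\sum_a\omega^aP_{ja}$ identifies (2) with (1).

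We always assume that the smallest ball containing the alphabet is the unit ball centered at the origin. When $Q$ has zero row sums, this is only a normalization, because the objective is then invariant under translation of the alphabet. The SDP relaxation is
$$w_{\rm SDP}=\max\Big\{\sum_{i,j}Q_{ij}Z_{ij}:\ Z\succeq0,\ Z_{jj}=1\text{ for all }j\Big\}.\tag{3}$$

An *$\alpha$-approximation algorithm* returns a number between $\alpha$ times the optimal value and the optimal value. As usual, the ratios of our polynomial-time algorithms are understood up to the arbitrarily small error made in solving an SDP.

Let $\Gamma_1,\dots,\Gamma_n$ be traceless, pairwise anticommuting Hermitian unitaries of order $2^n$. For $u\in\mathbb R^n$, put $\Gamma(u)=\sum_tu_t\Gamma_t$. Then
$$\Gamma(u)^2=|u|^2I,\qquad\tau(\Gamma(u))=0,\qquad\tau(\Gamma(u)\Gamma(u'))=u\cdot u'.\tag{4}$$
A *scheme* $F$ on $m$ bits assigns to each $s\in\{\pm1\}^m$ a projective measurement $(F_1(s),\dots,F_k(s))$, all of the same order. Each scheme defines an algorithm.

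**Algorithm**

*Step 1.* Solve the relaxation and write $Z_{ij}=u_i\cdot u_j$ with unit vectors $u_j\in\mathbb R^n$.

*Step 2.* For $s\in\{\pm1\}^m$, let $E_j(s)=\bigotimes_{t=1}^m\frac12\big(I+s_t\Gamma(u_j)\big)$.

*Step 3.* Let $P_{ja}=\sum_sF_a(s)\otimes E_j(s)$.

These matrices have exponential order, and we do not write them down. They are specified by the vectors $u_j$, and the next lemma gives their objective value. Call random strings $s,s'$ *$\rho$-correlated* if the pairs $(s_t,s'_t)$ are independent, with $\mathrm Es_t=\mathrm Es'_t=0$ and $\mathrm Es_ts'_t=\rho$.

**Lemma 1** *Each $(P_{ja})_a$ is a projective measurement, and*
$$\tau(P_{ia}P_{jc})=\mathrm E\,\tau\big(F_a(s)F_c(s')\big),$$
*where $s,s'$ are $Z_{ij}$-correlated.*

*Proof* By (4), $(E_j(s))_s$ is a projective measurement. This gives the first claim. Also by (4),
$$\tau\big(E_i(s)E_j(s')\big)=\prod_{t=1}^m\frac{1+s_ts'_tZ_{ij}}4,$$
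which is the probability of the pair $(s,s')$. □

## 3 MAX-3-CUT where the weights are nonnegative

Given a graph with edge weights $w_{ij}$, noncommutative MAX-$k$-CUT asks for the supremum of
$$\sum_{\{i,j\}}w_{ij}\Big(1-\sum_a\tau(P_{ia}P_{ja})\Big)\tag{5}$$
over projective measurements with $k$ outcomes. For $k=3$ and $U_j=\sum_a\omega^aP_{ja}$, we have
$$1-\sum_a\tau(P_{ia}P_{ja})=\tfrac23\big(1-\operatorname{Re}\tau(U_i^HU_j)\big).\tag{6}$$
The left side is at most $1$. Hence the following program, which comes from [6], is a relaxation:
$$\begin{array}{ll}\text{maximize}&\frac23\sum_{\{i,j\}}w_{ij}(1-Z_{ij})\\ \text{subject to}&Z\succeq0,\quad Z_{jj}=1\text{ for all }j,\quad Z_{ij}\ge-\frac12\text{ for all edges }\{i,j\}.\end{array}\tag{7}$$

We round it with a scheme on three bits.

**Lemma 2** *For $s\in\{\pm1\}^3$, let*
$$U(s)=\frac12\begin{pmatrix}0&\mathrm i\sqrt3\,s_1-s_2s_3&0\\0&0&\mathrm i\sqrt3\,s_2-s_3s_1\\ \mathrm i\sqrt3\,s_3-s_1s_2&0&0\end{pmatrix}.$$
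*Then $U(s)$ is unitary and $U(s)^3=I$. If $s,s'$ are $\rho$-correlated, then*
$$\mathrm E\,\tau\big(U(s)^HU(s')\big)=\tfrac34\rho+\tfrac14\rho^2.$$

*Proof* Put $\sigma=s_1s_2s_3$. The nonzero entry in row $t$ is
$$f_t(s)=s_t\sigma\cdot\frac{-1+\mathrm i\sqrt3\,\sigma}2=s_t\,\sigma\,\omega^{\sigma}.$$
These entries have modulus one, and their product is $\sigma^4\omega^{3\sigma}=1$. Thus $U(s)$ is unitary and $U(s)^3=I$.

Distinct monomials in $s$ and $s'$ are uncorrelated, and a monomial of degree $\ell$ has correlation $\rho^\ell$ with itself. Hence $\mathrm E\,\overline{f_t(s)}f_t(s')=\frac34\rho+\frac14\rho^2$ for each $t$. □

**Theorem 1** *There is a polynomial-time $7/8$-approximation algorithm for noncommutative MAX-3-CUT with nonnegative weights. More precisely, every feasible solution of (7) can be rounded so that each edge retains at least $7/8$ of its contribution.*

*Proof* Let $F_a(s)$ be the projection onto the $\omega^a$-eigenspace of $U(s)$. Consider an edge with $Z_{ij}=\rho\ge-\frac12$. By Lemmas 1 and 2, the quantity (6) equals
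$$\frac23\Big(1-\frac34\rho-\frac14\rho^2\Big)=\frac23(1-\rho)\Big(1+\frac\rho4\Big)\ge\frac78\cdot\frac23(1-\rho).$$
Multiply by $w_{ij}$ and sum. □

The theorem clearly remains valid if $Z_{ij}\ge-\frac12$ is imposed on all pairs. For (7) as written, the generic algorithm can come arbitrarily close to the integrality gap. Given a scheme $F$, let $c_F(\rho)$ be the value of (6) that it produces when $Z_{ij}=\rho$.

**Proposition 1** *Let $\beta$ be the infimum, over graphs with nonnegative weights not all zero, of the ratio between the noncommutative MAX-3-CUT value and the value of (7). Then*
$$\frac78\le\beta=\sup_Fc_F(-\tfrac12)\le\frac{11}{12}.$$

*Proof* Expand $\sum_a\omega^aF_a(s)$ in monomials. Let $W_\ell$ be the sum of the squared 2-norms of the coefficients of degree $\ell$. Then $\sum_\ell W_\ell=1$ and $c_F(\rho)=\frac23(1-\sum_\ell W_\ell\rho^\ell)$. Therefore
$$c_F(\rho)=\tfrac23(1-\rho)\sum_{\ell\ge1}W_\ell(1+\rho+\dots+\rho^{\ell-1}).$$
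Each polynomial $1+\dots+\rho^{\ell-1}$ is nondecreasing on $[-\frac12,1]$, because $j\rho^{j-1}+(j+1)\rho^j\ge0$ there for odd $j$. Thus $F$ achieves the ratio $c_F(-\frac12)$, and $\beta\ge\sup_Fc_F(-\frac12)$.

For the converse we use the noisy cube, familiar from [12]. Fix $\rho\in(-\frac12,0)$. On the vertex set $\{\pm1\}^m$, weight each pair by its probability under $\rho$-correlated sampling. Delete the loops and the pairs with $s\cdot s'<-m/2$. The vectors $s/\sqrt m$ show that (7) has value at least $\frac23(1-\rho)-o(1)$ as $m\to\infty$.

A matrix solution for this graph is itself a scheme $F$. Its value is at most $c_F(\rho)\le c_F(-\frac12)+\rho+\frac12$, since $|c_F'|\le1$ on $[-\frac12,0]$. Letting $m\to\infty$ and then $\rho\to-\frac12$ proves the equality.

Finally, $1\ge c_F(-1)=\frac43\sum_{\ell\text{ odd}}W_\ell$. Hence $c_F(-\frac12)\le\frac23(1+\frac12\cdot\frac34)=\frac{11}{12}$. □

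## 4 Real problems where $Q$ is positive semidefinite

We return to Problem (2), and put $\Delta=\max_{a,c}|b_a-b_c|$.

**Theorem 2** *If $Q$ is real and positive semidefinite, then $\frac{\Delta^2}4w_{\rm SDP}\le\operatorname{val}(Q)\le w_{\rm SDP}$.*

*Proof* The inner sums in (2) form a Gram matrix whose diagonal entries are at most one. Raising these entries to one gives a feasible solution of (3) and does not decrease the objective. This proves the upper bound.

Suppose that $|b_1-b_2|=\Delta$. Use the scalar scheme on one bit that selects $b_1$ if $s=1$ and $b_2$ otherwise. By Lemma 1, the inner sum in (2) equals $\frac14|b_1+b_2|^2+\frac14\Delta^2Z_{ij}$. Since $\sum_{i,j}Q_{ij}\ge0$, the lower bound follows. □

In the rest of this section we show that no algorithm has a better ratio.

A *label cover instance* consists of finite sets $V$ and $W$, a finite label set $\Sigma$, a rational probability distribution on a finite set of edges $e=(v,y)$ from $V$ to $W$, and maps $\pi_e:\Sigma\to\Sigma$. We discard vertices and edges of probability zero. For families of partial measurements $M=(M_{vi})$ and $N=(N_{yj})$ of a common order, with outcomes in $\Sigma$, put
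$$\operatorname{sat}(M,N)=\mathrm E_e\sum_i\tau\big(M_{vi}N_{y,\pi_e(i)}\big).$$
The *value* of the instance is the supremum of this quantity over projective measurements of all orders. We use the following form of $\mathrm{MIP}^*=\mathrm{RE}$.

**Theorem 3** (Ji et al. [10]; see [16, Sect. 1.3.2] for this formulation) *For every $\kappa>0$, there is a computable map from Turing machines to label cover instances such that the value is $1$ if the machine halts, and at most $\kappa$ otherwise.*

We first turn this into a statement about subspaces. Given a distribution on $V$ and a finite set $R$, we equip arrays of matrices indexed by $V\times R$ with the inner product and norm
$$\langle A,B\rangle=\mathrm E_v\sum_{i\in R}\tau(A_{vi}^HB_{vi}),\qquad\|A\|_2=\langle A,A\rangle^{1/2}.$$
Arrays on the side of $W$ are treated in the same way. A linear map on scalar arrays acts entrywise on matrix arrays, with the same operator norm.

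**Lemma 3** *Fix $\eta>0$. From a Turing machine one can compute finite sets $V,R$, a positive rational distribution on $V$, and a rational orthogonal projection $\Pi$ on $\mathbb R^{V\times R}$ such that:*

(a) *If the machine halts, then the supremum of $\|\Pi P\|_2$ over families of projective measurements $(P_{vi})_{i\in R}$ is $1$.*

(b) *Otherwise, $\|\Pi M\|_2\le\eta$ for every family of partial measurements $(M_{vi})_{i\in R}$.*

*Proof* Start from the instance of Theorem 3, with $\kappa$ to be chosen below.

*Partial measurements.* We claim that if the value is at most $\kappa$, then
$$\operatorname{sat}(M,N)\le\kappa':=8\kappa^{1/4}\quad\text{for all partial measurements }M,N.\tag{8}$$
Let $0\preceq B_1,\dots,B_\ell\preceq I$ and $t>0$. Starting from $E_0=I$, let $P_i$ be the spectral projection of $E_{i-1}B_iE_{i-1}$ for the eigenvalues above $t$, and put $E_i=E_{i-1}-P_i$. With $E=E_\ell$, we have $EB_iE\preceq tI$ and $\tau(P_iB_i)\ge t\,\tau(P_i)$. Moreover,
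$$B_i\preceq2EB_iE+2(I-E)B_i(I-E)\preceq2tI+2(I-E).$$
Every partial measurement $(M_i)$ therefore satisfies
$$\sum_i\tau(M_iB_i)\le2t+2\tau(I-E)\le2t+\frac2t\sum_i\tau(P_iB_i).$$
Adding $E$ to $P_1$ makes $(P_i)$ a projective measurement and preserves the bound by the last expression.

When one side of the instance is fixed, each vertex on the other side contributes to $\operatorname{sat}$ a sum of this form. Replace the measurements on $V$ using $t=2\kappa^{1/4}$, and then those on $W$ using $t=\kappa^{1/2}$. The final value is at most $\kappa$, so the intermediate value is at most $4\kappa^{1/2}$. This gives (8).

*Smoothing.* Put $T=|\Sigma|$ and let $m\ge T^2$. We build a new instance with label set $R=\Sigma^m$. To sample an edge, choose a uniform position $t\in\{1,\dots,m\}$, an old edge $e=(v_t,y)$, and independent old vertices $v_{t'}\in V$ for $t'\ne t$. The new edge joins $(v_1,\dots,v_m)$ to the tuple obtained by replacing $v_t$ with $y$. Its map applies $\pi_e$ in position $t$ and the identity elsewhere.

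If the old value is $1$, tensor products show that the new value is $1$. Property (8) is also inherited. Indeed, fix $t$ and the vertices in the other positions, and drop the requirement that the labels in those positions agree. This can only increase $\operatorname{sat}$, and summing over those labels gives partial measurements for the old instance.

From now on the notation refers to the new instance. Each fiber of each $\pi_e$ has at most $T$ elements. Put $p^v_{ii}=0$, and for $i\ne l$ put
$$p^v_{il}=\Pr[\pi_e(i)=\pi_e(l)\mid v].$$
Two labels can collide only if they differ exactly in position $t$, which is uniform given $v$. Hence $p^v_{il}\le1/m$. Also $\sum_ip^v_{il}\le T$.

*The subspace.* Write $(\pi_eB_v)_j=\sum_{i:\pi_e(i)=j}B_{vi}$. Let $\mathcal L$ be the space of scalar arrays such that $\pi_eB_v=\pi_{e'}B_{v'}$ whenever $e=(v,y)$ and $e'=(v',y)$ share their endpoint in $W$. Let $\Pi$ be the orthogonal projection onto $\mathcal L$. It is rational and computable.

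For projective measurements $P$ and $N$, we have $\|P\|_2=1$ and
$$\mathrm E_e\sum_j\|(\pi_eP_v)_j-N_{yj}\|_2^2=2-2\operatorname{sat}(P,N).$$
The distance $\|P-\Pi P\|_2$ is at most a constant times the residual of the equations defining $\mathcal L$. This constant depends on the instance, but not on the order of the matrices. Part (a) follows.

For part (b), define linear maps by
$$(SB)_{yj}=\mathrm E[(\pi_eB_v)_j\mid y],\qquad(KB)_{vi}=\sum_lp^v_{il}B_{vl}.$$
The map $K$ is self-adjoint, and $(S^*N)_{vi}=\mathrm E[N_{y,\pi_e(i)}\mid v]$. For $B\in\mathcal L$ we have $S^*SB=B+KB$. Thus $(S^*S-K)\Pi=\Pi$, and taking adjoints gives
$$\|\Pi M\|_2\le\|S^*SM\|_2+\|KM\|_2.$$
If $M$ is a family of partial measurements, then
$$\|KM\|_2^2=\mathrm E_v\sum_{l,l'}\Big(\sum_ip^v_{il}p^v_{il'}\Big)\tau(M_{vl}M_{vl'})\le T/m.$$
The array $N=SM$ is also a family of partial measurements, so $\|N\|_2^2=\operatorname{sat}(M,N)\le\kappa'$.

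The array $D=S^*N$ has positive semidefinite entries, and $\sum_iD_{vi}\preceq TI$. By Jensen's inequality,
$$\|SD\|_2^2\le\mathrm E_e\sum_j\|(\pi_eD_v)_j\|_2^2=\|D\|_2^2+\langle D,KD\rangle\le\|D\|_2^2+T^2/m.$$
Hence $x=\|D\|_2^2=\langle N,SD\rangle$ satisfies $x^2\le\kappa'(x+1)$, and so $x\le\kappa'+\sqrt{\kappa'}$. We conclude that
$$\|\Pi M\|_2\le\big(\kappa'+\sqrt{\kappa'}\big)^{1/2}+\sqrt{T/m}.$$
Choose $\kappa$ so that the first term is at most $\eta/2$. Then choose $m$, which may depend on the instance, so that the second is too. □

Next, for a $k$-tuple $H$ of Hermitian matrices, define
$$h(H)=\max\Big\{\sum_a\tau(P_aH_a):\ P\text{ is a measurement}\Big\}.$$
We need to compare the expectations of $h$ under two distributions with the same covariance. The difficulty is that $h$ is neither smooth nor a function of the eigenvalues of a single matrix. We therefore approximate it by traces of polynomials. Iterative approximation by trace polynomials has been used in free probability by Jekel [9].

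**Lemma 4** *For all $k$ and $\Lambda,\varepsilon>0$, there is a polynomial $\phi$ in $k$ noncommuting variables such that $|h(H)-\tau(\phi(H))|\le\varepsilon$ for all Hermitian tuples, of any order, with $\max_a\|H_a\|\le\Lambda$.*

*Proof* By SDP duality (cf. [20]),
$$h(H)=\min\{\tau(Y):Y\succeq H_a\text{ for all }a\}.$$
Both programs are strictly feasible. Optimal solutions satisfy $(Y_*-H_a)P_a=0$, so $Y_*=\sum_aH_aP_a$ and $\|Y_*\|\le k\Lambda$.

For $\theta>0$, let $\psi(t)=\theta\log(1+e^{t/\theta})$ and
$$\Psi(Y)=Y+\sum_a\psi(H_a-Y),\qquad f(Y)=\tau(\Psi(Y)).$$
Since $\psi(t)\ge\max(t,0)$, the matrix $\Psi(Y)$ is dual feasible for every Hermitian $Y$. Thus $f(Y)\ge h(H)$. Also $f(Y_*)\le h(H)+k\theta$.

The function $f$ is convex. Its gradient with respect to the inner product $\tau(AB)$ is $\nabla f(Y)=I-\sum_a\psi'(H_a-Y)$, which has norm at most $k$. Set $Y_0=0$ and $Y_{t+1}=Y_t-\theta\nabla f(Y_t)$. By convexity,
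$$\|Y_{t+1}-Y_*\|_2^2\le\|Y_t-Y_*\|_2^2-2\theta\big(f(Y_t)-f(Y_*)\big)+\theta^2k^2.$$
Summing over $t<N$ gives
$$0\le\frac1N\sum_{t<N}f(Y_t)-h(H)\le k\theta+\frac{\theta k^2}2+\frac{k^2\Lambda^2}{2\theta N}.$$
Choose $\theta$ and then $N$ so that the right side is at most $\varepsilon/2$.

Consider the matrix-valued functions of $H$ that are limits of polynomials in operator norm, uniformly over all orders and all tuples with $\max_a\|H_a\|\le\Lambda$. They form a closed algebra of bounded functions. By the Weierstrass theorem, a continuous function of a Hermitian member is again a member. By induction, each $Y_t$ is a member, and hence so is $\frac1N\sum_{t<N}\Psi(Y_t)$. Let $\phi$ approximate this last function within $\varepsilon/2$. □

**Lemma 5** *For all $k$ and $\varepsilon>0$, there is a constant $C$ with the following property. Let $(J_i)$ and $(J'_i)$ be finite sequences of independent, mean-zero random $k$-tuples of Hermitian matrices of any common order. Suppose that, for each $i$, the tuples $J_i$ and $J'_i$ have the same covariance as real random vectors. Put $H=\sum_iJ_i$ and $H'=\sum_iJ'_i$. If $\mathrm E\,\tau(H_a^2)\le1$ for all $a$, then*
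$$|\mathrm E\,h(H)-\mathrm E\,h(H')|\le\varepsilon+C\sum_{i,a}\mathrm E\,\tau\big(|J_{ia}|^3+|J'_{ia}|^3\big).$$

*Proof* Let $\Lambda=4k/\varepsilon$ and $\widetilde H_a=\Lambda\sin(H_a/\Lambda)$. Since $|t-\sin t|\le t^2$,
$$\mathrm E|h(H)-h(\widetilde H)|\le\sum_a\mathrm E\,\tau|H_a-\widetilde H_a|\le k/\Lambda=\varepsilon/4.$$
The same holds for $H'$. Take $\phi$ from Lemma 4 with error $\varepsilon/4$. It remains to compare the expectations of $\tau(\phi(\widetilde H))$ and $\tau(\phi(\widetilde H'))$.

The function $\tau(\phi(\widetilde H))$ is a fixed finite linear combination of functions
$$\Phi(H)=\tau\big(e^{\mathrm it_1H_{a_1}}\cdots e^{\mathrm it_\ell H_{a_\ell}}\big),\qquad t_1,\dots,t_\ell\in\mathbb R.$$
To differentiate $\Phi$, we use
$$\frac{d}{dx}e^{\mathrm i(A+xB)}=\mathrm i\int_0^1e^{\mathrm iu(A+xB)}\,B\,e^{\mathrm i(1-u)(A+xB)}\,du.$$
Three applications express the third derivative of $\Phi$ in a direction $J$ as an integral of total mass $(\sum_j|t_j|)^3$. The integrand is the trace of a product of unitaries and three components of $J$. By Hölder's inequality, the derivative has modulus at most $(\sum_j|t_j|)^3\sum_a\tau|J_a|^3$.

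Now take the two sequences to be independent of each other, and replace $J_i$ by $J'_i$ one index at a time. In the Taylor expansion about the sum of the other terms, the contributions of order at most two have equal expectations. The remainders add up to the stated bound. □

We can now prove that Theorem 2 is sharp. The idea is that, when the machine does not halt, only coefficients with small eigenvalues can contribute to the objective. By Lemma 5, a sum of such terms behaves like its negative. The best responses to a sum and to its negative are at distance at most $\Delta$.

**Theorem 4** *Fix an alphabet whose smallest enclosing ball is the unit ball, and let $\varepsilon>0$. From a Turing machine one can compute a rational positive semidefinite matrix $Q$, with zero row sums and $w_{\rm SDP}\le1$, such that:*

(a) *If the machine halts, then $\operatorname{val}(Q)\ge1-\varepsilon$.*

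(b) *Otherwise, $\operatorname{val}(Q)\le\Delta^2/4+\varepsilon$. This holds even if non-projective measurements are allowed in (2).*

*Proof* By minimality of the enclosing ball, the origin lies in the convex hull of those $b_a$ that have norm one. We can therefore fix a positive rational distribution $p$ on $\{1,\dots,k\}$ with
$$\mathrm E_p|b_a|^2-|\mathrm E_pb_a|^2\ge1-\varepsilon.\tag{9}$$
Let $1,\xi_1,\dots,\xi_{k-1}$ be a real orthonormal basis of $L^2(p)$. Apply Lemma 3, with $\eta$ to be chosen at the end.

The variables of our instance are indexed by pairs $(v,x)$, where $v\in V$ and $x\in\{1,\dots,k\}^R$. We give $x$ the distribution $p^R$. For a function $f$ of $(v,x)$, put
$$\hat f^{\,t}_{vi}=\mathrm E_x[\xi_t(x_i)f(v,x)].$$
Define the symmetric matrix $Q$ by
$$f^TQf=\sum_{t=1}^{k-1}\|\Pi\hat f^{\,t}\|_2^2.\tag{10}$$
Then $Q\succeq0$, and $Q$ annihilates constant functions. Its entries are rational and computable, because $\sum_t\xi_t(a)\xi_t(c)=\delta_{ac}/p_a-1$. Bessel's inequality gives $f^TQf\le\mathrm E_{v,x}f^2$, and hence $w_{\rm SDP}\le1$.

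Given measurements $P(v,x)$, let $X_q(v,x)=\sum_ab_{aq}P_a(v,x)$ for $q=1,\dots,r$, and let $A^{qt}=\hat X_q^{\,t}$. The objective value in (2) is
$$\sum_{q,t}\|\Pi A^{qt}\|_2^2.\tag{11}$$

(a) For a family $P=(P_{vi})$ of projective measurements, take $P_a(v,x)=\sum_{i:x_i=a}P_{vi}$. Then $A^{qt}=\mathrm E_p[\xi_t(a)b_{aq}]\,P$. By Parseval's identity, (11) equals $\|\Pi P\|_2^2$ times the left side of (9). Now apply Lemma 3(a).

(b) We begin with an observation about arbitrary measurements $P,P'$ and the associated matrices $X_q,X'_q$. Since $2b_a\cdot b_c\le|b_a|^2+|b_c|^2$, we have $\sum_q\|X_q\|_2^2\le\sum_a|b_a|^2\tau(P_a)\le1$. Using the first of these inequalities for both $P$ and $P'$, we get
$$\sum_q\|X_q-X'_q\|_2^2\le\sum_{a,c}|b_a-b_c|^2\,\tau(P_aP'_c)\le\Delta^2.\tag{12}$$

Now consider any measurements $P(v,x)$. The matrices $A^{qt}_{vi}$ are Hermitian, and Bessel's inequality gives
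$$\sum_i(A^{qt}_{vi})^2\preceq\mathrm E_xX_q(v,x)^2\preceq I.$$
Let $\delta>0$. Obtain $L^{qt}_{vi}$ from $A^{qt}_{vi}$ by setting to zero all eigenvalues of modulus greater than $\delta$. Those eigenvalues satisfy $\delta|\lambda|\le\lambda^2$. Hence the positive and negative parts of $\delta(A^{qt}-L^{qt})$ are families of partial measurements, and Lemma 3(b) gives
$$\|\Pi(A^{qt}-L^{qt})\|_2\le2\eta/\delta.\tag{13}$$

To bound the remaining part, fix $v$ and put
$$\sigma^2=\sum_{q,t,i}\|L^{qt}_{vi}\|_2^2,\qquad Y_q(x)=\sum_{t,i}\xi_t(x_i)L^{qt}_{vi},\qquad H_a(x)=\sum_qb_{aq}Y_q(x).$$
Then $\mathrm E_x\sum_q\|Y_q\|_2^2=\sigma^2\le1$. Since $\tau(A^{qt}_{vi}L^{qt}_{vi})=\|L^{qt}_{vi}\|_2^2$, we have
$$\sigma^2=\mathrm E_x\sum_q\tau(X_qY_q)=\mathrm E_x\sum_a\tau(P_aH_a)\le\mathrm E_xh(H).\tag{14}$$
Apply (12) to optimal measurements for $H(x)$ and $-H(x)$. By the Cauchy–Schwarz inequality,
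$$\mathrm E_xh(H)+\mathrm E_xh(-H)\le\Delta\,\mathrm E_x\Big(\sum_q\|Y_q\|_2^2\Big)^{1/2}\le\Delta\sigma.\tag{15}$$

The tuple $H$ is the sum over $i$ of the independent mean-zero tuples
$$J_{ia}=\sum_{q,t}b_{aq}\,\xi_t(x_i)L^{qt}_{vi}.$$
They satisfy $\sum_i\mathrm E\,\tau(J_{ia}^2)=\mathrm E\,\tau(H_a^2)\le1$ and $\|J_{ia}\|\le c_0\delta$, where $c_0$ depends only on the alphabet and the basis $(\xi_t)$. Thus $\sum_{i,a}\mathrm E\,\tau|J_{ia}|^3\le kc_0\delta$.

Let $\theta>0$, and apply Lemma 5 with $J'_i=-J_i$. If $\delta$ is small enough in terms of $\theta$, $k$ and $c_0$, then
$$|\mathrm E_xh(H)-\mathrm E_xh(-H)|\le2\theta.$$
With (14) and (15), this gives $\sigma^2\le\frac\Delta2\sigma+\theta$, and so $\sigma\le\frac\Delta2+\sqrt\theta$.

This bound holds for every $v$. Combining it with (13), we find that the square root of (11) is at most
$$\frac\Delta2+\sqrt\theta+\frac{2\eta\sqrt{rk}}\delta.$$
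Choose $\theta$, then $\delta$, and then $\eta$ so that the square of this quantity is at most $\Delta^2/4+\varepsilon$. None of these choices depends on the machine or on the order of the matrices. □

**Corollary 1** *For real positive semidefinite $Q$ and an alphabet normalized as above, Problem (2) has a polynomial-time $\Delta^2/4$-approximation algorithm. For every $\alpha>\Delta^2/4$, it has no $\alpha$-approximation algorithm of any running time, even on rational matrices with zero row sums.*

*Proof* The first statement follows from Theorem 2. For the second, choose $\varepsilon$ with $\alpha(1-\varepsilon)>\Delta^2/4+\varepsilon$. An $\alpha$-approximation algorithm would distinguish the two cases of Theorem 4. □

For these objectives there is thus a dichotomy. If the alphabet contains two antipodal points of its enclosing sphere, then (3) is exact. Otherwise the optimal value is uncomputable, and no computable upper bound has a better worst-case ratio than (3).

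**Corollary 2** *The following ratios are achievable in polynomial time, and no algorithm achieves a larger constant:*

(a) *$k/(2k-2)$ for noncommutative MAX-$k$-CUT with a positive semidefinite Laplacian, and in particular $3/4$ for $k=3$;*

(b) *$\cos^2(\pi/2k)$ for Problem (1) with $k\ge3$ odd and $Q$ real and positive semidefinite.*

*Proof* For (a), let the alphabet be a regular simplex, so that $b_a\cdot b_c=(k\delta_{ac}-1)/(k-1)$ and $\Delta^2=2k/(k-1)$. Then (5) is $(k-1)/(2k)$ times the objective of (2), with $Q$ the Laplacian. Every symmetric matrix with zero row sums is the Laplacian of the weights $w_{ij}=-Q_{ij}$. For (b), the $k$th roots of unity have diameter $2\cos(\pi/2k)$. □

The scheme of Lemma 2 also attains the optimal ratio $3/4$ in (a), because the matrix $(Z_{ij}^2)$ is positive semidefinite. One rounding therefore serves both versions of MAX-3-CUT.

## 5 Complex problems where $Q$ is positive semidefinite

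Let $k\ge3$, and let $Q$ be Hermitian and positive semidefinite, as in [18]. In this section we enlarge the feasible set of (1). Call a matrix *admissible* if it equals $\sum_a\omega^aP_a$ for some measurement $P$, not necessarily projective. Admissible matrices are contractions, since measurements dilate to projective ones.

Let $\operatorname{val}^+(Q)$ be the supremum of $\sum_{i,j}Q_{ij}\tau(X_i^HX_j)$ over admissible matrices of all orders. For matrices of order one, convexity shows that this is still the problem of [18]. We now take (3) over Hermitian $Z$, so that $\operatorname{val}^+(Q)\le w_{\rm SDP}$. Define
$$\gamma_k=\inf_{Q\succeq0,\ Q\ne0}\frac{\operatorname{val}^+(Q)}{w_{\rm SDP}}.$$
The next lemma is the argument of Rietz [17], as used in [1,18], with matrix coefficients.

**Lemma 6** *Let $g$ be a standard complex Gaussian vector, let $G(g)=\sum_tg_tL_t$, and let $X(g)$ be a measurable function with admissible values. Then*
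$$|\mathrm E\,\tau(G(g)^HX(g))|^2\le\gamma_k\sum_t\|L_t\|_2^2.$$

*Proof* We may assume that $\sum_t\|L_t\|_2^2=1$. Put $\lambda=\mathrm E\,\tau(G^HX)$ and $D=X-\lambda G$, so that $\mathrm E\,\tau(G^HD)=0$.

Given $Q\succeq0$, write an optimal solution of (3) as $Z_{ij}=u_i^Hu_j$. Let $g^{(j)}=\Xi u_j$, where $\Xi$ has independent standard complex Gaussian entries. The conditional expectation of $g^{(i)}$ given $g^{(j)}$ is a scalar multiple of $g^{(j)}$. Hence $\mathrm E\,\tau(G(g^{(i)})^HD(g^{(j)}))=0$, and
$$\mathrm E\,\tau\big(X(g^{(i)})^HX(g^{(j)})\big)=|\lambda|^2Z_{ij}+\mathrm E\,\tau\big(D(g^{(i)})^HD(g^{(j)})\big).$$
The last terms form a Gram matrix. Thus $\operatorname{val}^+(Q)\ge|\lambda|^2w_{\rm SDP}$ for every $Q\succeq0$, and $|\lambda|^2\le\gamma_k$. □

**Theorem 5** *For every $k\ge3$, we have $\gamma_k>\alpha_k$. Moreover, no algorithm approximates $\operatorname{val}^+$ within a constant larger than $\gamma_k$ on positive semidefinite matrices with entries in $\mathbb Q(\omega)$.*

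*Proof* Let $G(g)$ be the $k\times k$ cyclic shift with weights $g_1,\dots,g_k$. Its coefficients satisfy $\sum_t\|L_t\|_2^2=1$. The angle $\varphi=\arg(g_1\cdots g_k)$ is uniform on $(-\pi,\pi]$ and independent of the moduli $|g_t|$.

Suppose that $\varphi_1+\dots+\varphi_k=\varphi$. The cyclic shift $X$ with weights $e^{-\mathrm i\varphi_t}g_t/|g_t|$ is unitary and satisfies $X^k=I$. Moreover,
$$\operatorname{Re}\tau(G^HX)=\frac1k\sum_t|g_t|\cos\varphi_t.$$
The choice $\varphi_t=\varphi/k$ has expectation $\frac{\sqrt\pi}2\cdot\frac k\pi\sin\frac\pi k=\sqrt{\alpha_k}$. Almost surely $\varphi\ne0$ and $|g_1|\ne|g_2|$, and then this choice is not stationary under the constraint. Optimizing the angles therefore gives a strictly larger expectation. Lemma 6 yields $\gamma_k>\alpha_k$.

For the second statement, we follow the proof of Theorem 4 with $p$ uniform. Replace (10) by
$$f^HQf=\|\Pi\hat f\|_2^2,\qquad\hat f_{vi}=\mathrm E_x[\omega^{-x_i}f(v,x)].$$
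If the machine halts, the matrices $X(v,x)=\sum_i\omega^{x_i}P_{vi}$ satisfy $\hat X=P$. Hence $\operatorname{val}^+(Q)\ge1$.

Suppose that it does not halt, and let $A=\hat X$ for some admissible solution $X$. By Bessel's inequality, both $\sum_iA_{vi}^HA_{vi}$ and $\sum_iA_{vi}A_{vi}^H$ are $\preceq I$. Write $A=A'+\mathrm iA''$ with Hermitian $A',A''$. Then $\sum_i\big((A'_{vi})^2+(A''_{vi})^2\big)\preceq I$. Set to zero the eigenvalues of modulus greater than $\delta$ in both parts, and call the result $L=L'+\mathrm iL''$. As in (13),
$$\|\Pi(A-L)\|_2\le4\eta/\delta.$$

Fix $v$, and put
$$\sigma^2=\sum_i\|L_{vi}\|_2^2\le1,\qquad Y=\sum_i\omega^{x_i}L_{vi},\qquad H_a=\tfrac12(\omega^aY^H+\omega^{-a}Y).$$
As in (14), $\sigma^2=\operatorname{Re}\mathrm E_x\tau(Y^HX)\le\mathrm E_xh(H)$.

Since $k\ge3$, the variable $\omega^{x_i}$ has the same real covariance as a standard complex Gaussian. Let $H'$ be obtained by substituting such Gaussians. Since $\|L_{vi}\|\le2\delta$, the sum of third moments in Lemma 5 is $O(k\delta)$. Lemma 6, applied to a measurable choice of optimal measurements for $H'$, gives $\mathrm E\,h(H')\le\sqrt{\gamma_k}\,\sigma$.

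For any $\theta>0$ and sufficiently small $\delta$, Lemma 5 now gives $\sigma^2\le\sqrt{\gamma_k}\,\sigma+\theta$. Consequently,
$$\operatorname{val}^+(Q)\le\big(\sqrt{\gamma_k}+\sqrt\theta+4\eta/\delta\big)^2.$$
The right side can be made arbitrarily close to $\gamma_k$. A better approximation ratio would therefore decide whether the machine halts. □

## 6 Conclusion

Matrix variables recover more of the SDP value than scalars do. For real positive semidefinite objectives, the guaranteed fraction is determined by the diameter and enclosing radius of the alphabet, and it is also the limit of what can be computed.

Two questions remain. For noncommutative MAX-3-CUT with nonnegative weights, the integrality gap of (7) lies between $7/8$ and $11/12$. We have neither its exact value nor a matching hardness result, since our reduction uses weights of both signs. For complex objectives, it would be interesting to evaluate $\gamma_k$, and to decide whether the SDP relaxation remains optimal when the measurements must be projective.
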